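# The Size of Message Set Needed by Memoryless Agents in Passive and Unifilar Stochastic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *Signal Learning with Messages* (SLM), agents have no memory except the messages that they exchange. Kasai, Kobayashi and Shinohara bounded the size of the message set that such agents need in deterministic problems, and left the stochastic case open.

We determine the exponent with which this size grows in the effective horizon $H$ for two stochastic classes. In *passive* problems with $K$ states, actions affect only rewards. In *unifilar* problems with $K$ possible initial states, the state, action and observation determine the next state. We assume bounded sets of states, actions and observations, and allow private randomization.

On every strongly connected aperiodic network, the worst-case size needed to come within a small constant of the normalized value with unlimited messages is $H^{(K-1)/(2\nu)+o(1)}$. Here $\nu$ is the largest number of agents covered by disjoint directed cycles. On every strongly connected periodic network, there are problems in which no message set approaches the centralized optimum. In the original all-to-all model, two agents can therefore fail with every message set, while $n\ge3$ agents need $H^{(K-1)/(2n)+o(1)}$ messages. For unrestricted $K$-state problems in that model with $n\ge3$, we prove the weaker upper bound $O(H^{(K-1)/(2n-2)})$.

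## 1 Introduction

In Multi-Agent Reinforcement Learning, agents can be given a set of meaningless messages and left to learn how to use them. The designer must choose the size of this set in advance. If it is too small, no learning algorithm can find a good policy, because none exists.

Kasai, Kobayashi and Shinohara [1] studied this choice for their framework SLM [2], in which an agent sees only its latest observation and the latest messages of the other agents. Building on Goldman and Zilberstein [3], they showed that one message per observation suffices when the joint observation reveals the state. For deterministic problems they gave a sufficient size in terms of the number of states consistent with an observation. They named the stochastic model as future work.

In a stochastic problem, evidence has to be accumulated over a long time. It can be kept only in the messages, and no agent hears all of them. The natural protocol lets each agent decode the team's belief, update it, and send on a share. Its capacity is limited by what a single agent hears.

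In this paper, we show that this limit can be passed, and we find the true one for passive and unifilar problems. The unifilar class contains both classes analyzed in [1]. It also contains control of a jointly observed system with a hidden parameter. We allow any strongly connected network. For bounded problem size, small fixed loss and private randomization, the results are as follows.

- On an aperiodic network, the worst-case size needed is $H^{(K-1)/(2\nu)+o(1)}$, where $\nu$ is the largest number of agents covered by disjoint cycles. An odd ring, where each agent hears two messages, thus has the same exponent as the complete network. The team maintains and acts on a belief that none of its members ever sees in full.
- On a periodic network, a constant loss can be unavoidable with every message set. This includes the two-agent setting of [1].

For problems outside the two classes we do not obtain the exact exponent. On the complete network with $n\ge3$, we determine it within the factor $n/(n-1)$.

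The closest quantitative studies concern a single memory. Hellman and Cover [4] solved binary hypothesis testing for time-invariant automata. Work on the coin problem [5–7] shows that tracking $d$ random counters for $H$ steps takes $\Omega(d\log H)$ bits; see also the survey [8]. We need the exact leading constant for time-varying machines, and prove it in Lemma 3. Finite-memory control by one agent is studied in [9–12].

On the network side, $\nu$ is known to govern the rank of high matrix powers and the number of periodic points of automata networks [13, 14]. Lemma 4 is a form of that fact. Those results measure what a network can store, and our upper bounds show that this whole capacity, up to the $o(1)$ term, can be used for inference and control in real time. Memoryless computation on fixed inputs is studied in [15, 16]. Borrowed techniques are credited where they are used.

Section 2 defines the model, and Section 3 defines SLM on a network. Section 4 states and proves the results. Section 5 discusses examples and limitations, and Section 6 concludes.

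## 2 Dec-POMDP-Com

We use the model of [1, 3] with three small changes. The initial state may be random, the constant message cost is omitted, and values are normalized to $[0,1]$.

**Definition 1 (Problem).** *A* problem *for agents $1,\dots,n$ consists of*

- *a finite set $S$ of states, with an initial distribution $b_0$;*
- *finite sets $\Omega=\prod_i\Omega_i$ and $A=\prod_iA_i$ of joint observations and joint actions;*
- *matrices $P_{a,o}$, where $P_{a,o}(s,s')$ is the probability that action $a$ in state $s$ leads to state $s'$ and observation $o$;*
- *a reward function $R:S\times A\to[0,1]$;*
- *an integer effective horizon $H\ge2$, with discount factor $\gamma=1-1/H$.*

**Definition 2 (Value).** *The* value *of a joint policy $\delta$ is*
$$V(\delta)=\frac1H\,\mathbb E\sum_{t\ge0}\gamma^tR(s_t,a_t).$$
*The* centralized optimum *$V^*$ is the largest value when $a_t$ may depend on all of $o_1,\dots,o_t$.*

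Agents with perfect recall who broadcast their observations achieve $V^*$.

**Definition 3 (Passive and Unifilar Problems).** *A problem is* passive *if $P_{a,o}$ does not depend on $a$. It is* unifilar *if every row of every $P_{a,o}$ has at most one nonzero entry. The class $\mathcal C(K,N,H)$ consists of the problems with horizon $H$ and $|S|,|\Omega|,|A|\le N$ that are either passive with $|S|\le K$, or unifilar with $|\operatorname{supp}b_0|\le K$.*

Passive problems allow an arbitrary hidden Markov model. Unifilar problems include every jointly fully observable problem, and every problem with deterministic transitions, however noisy its observations.

## 3 Communication Codes on a Network

### 3.1 Signal Learning with Messages

A *network* is a strongly connected directed graph $G$ on $n\ge2$ agents, with loops allowed. An edge $j\to i$ means that $i$ hears $j$. The setting of [1] is the *complete network*, which has all edges except loops.

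**Definition 4 (Policy on SLM).** *At time $0$, observations are a fixed dummy symbol and messages are constants chosen by the policy. Agent $i$ sends, for $t\ge1$, and acts, for $t\ge0$, according to*
$$m^i_t\sim\delta_i^M\big(o^i_t,(m^j_{t-1})_{j\to i}\big),\qquad a^i_t\sim\delta_i^A\big(o^i_t,(m^j_t)_{j\to i}\big).$$
*Every draw uses fresh private randomness. We write $V_m$ for the largest value when each agent has at most $m$ messages.*

The agents have no clock and no shared randomness.

### 3.2 Unlimited Message Sets

**Definition 5 (Visibility).** *For $u\le t$, the observation $o^j_u$ is* visible *to agent $i$ at time $t$ if $(j,u)=(i,t)$, or if $G$ has a walk of length exactly $t-u+1$ from $j$ to $i$. Let $V^G$ be the largest value of a deterministic, time-dependent policy in which every action depends only on visible observations.*

The maxima defining $V^*$, $V_m$ and $V^G$ exist by compactness.

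**Lemma 1.** *We have $\sup_mV_m=V^G$. On the complete network with $n\ge3$, we have $V^G=V^*$.*

**Proof:** Represent the randomization of an SLM policy by independent seeds, one for each draw. Some fixed choice of all seeds gives at least the average value. With the seeds fixed, induction shows that $m^i_t$ depends only on those $o^j_u$ for which there is a walk of length $t-u$ from $j$ to $i$. Hence $V_m\le V^G$.

Conversely, for the first $T$ steps the agents can forward the time and everything they have heard. This uses finitely many messages and loses at most $\gamma^T$.

The complete network with $n\ge3$ has walks of every length at least $2$ between any two agents, equal or not. Hence all observations are visible. ■

The *period* of $G$ is the greatest common divisor of its cycle lengths. If the period is $1$, then $G$ is *aperiodic*. In that case we fix $D$ such that every ordered pair of agents is joined by walks of all lengths at least $D$. If the period is $p\ge2$, all walks between a given ordered pair have the same length modulo $p$.

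We write $\nu=\nu(G)$ for the largest number of vertices covered by vertex-disjoint directed cycles.

## 4 Theoretical Analysis

We first recall two published results. The first is the weak-type Calderón–Zygmund inequality for the heat operator.

**Theorem 1 (see [17] and [18, Chapter I, §5]).** *Let $p_\tau$ be the centered Gaussian density on $\mathbb R^d$ with covariance $(\tau/d)I$. Let $F$ be compactly supported on $[0,1]\times\mathbb R^d$, with bounded spatial derivatives of orders $0$, $1$ and $2$. Put*
$$\mathcal T_{jk}F(\tau)=\int_0^\tau p_{\tau-u}*\partial_j\partial_kF(u)\,du.$$
*For every $c>0$, the subset of $[0,1]\times\mathbb R^d$ where $|\mathcal T_{jk}F|\ge c$ has measure at most $C_d\|F\|_1/c$.*

**Theorem 2 (Bronshtein and Ivanov [19]).** *For $0<\lambda<1$, every compact convex subset of $[0,1]^K$ is within Hausdorff distance $\lambda$ of a polytope with at most $C_K\lambda^{-(K-1)/2}$ vertices.*

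Let $m_G(K,N,\varepsilon,H)$ be the least $m$ such that $V_m\ge V^G-\varepsilon$ for every problem in $\mathcal C(K,N,H)$. Our main result is the following.

**Theorem 3.** *For every $K\ge2$ there are $\varepsilon_0>0$ and $N_0$ with the following properties. Fix a network $G$, a bound $N\ge N_0$, and $0<\varepsilon\le\varepsilon_0$.*

*(a) If $G$ is aperiodic, then as $H\to\infty$,*
$$m_G(K,N,\varepsilon,H)=H^{\frac{K-1}{2\nu}+o(1)}.$$

*(b) If $G$ is periodic, then for all large $H$ some problem in $\mathcal C(K,N,H)$ satisfies $V_m\le V^*-\varepsilon_0$ for every $m$.*

*The lower bound in (a) and statement (b) are witnessed by problems that are both passive and unifilar.*

The complete network has period $2$ when $n=2$. For $n\ge3$ it is aperiodic with $\nu=n$. Lemma 1 therefore gives the answer for the setting of [1].

**Corollary 1.** *On the complete network, for the problems and parameters of Theorem 3, the worst-case size of the message set needed to achieve $V^*-\varepsilon$ for large $H$ is infinite if $n=2$, and is $H^{(K-1)/(2n)+o(1)}$ if $n\ge3$.*

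Section 4.1 proves the lower bounds, and Sections 4.2–4.4 prove the upper bound.

### 4.1 Lower Bounds

Put $d=K-1$. In this subsection, $C$ denotes constants that depend only on $K$. We will choose $\sigma\in(0,1/4]$ and then $\varepsilon_0\in(0,1)$, both depending only on $K$.

**Definition 6 (Weak Evidence Problem).** *The state $\theta$ is uniform on $\{0,\dots,d\}$ and never changes. Put $\eta=\sigma/\sqrt H$.*

- *At each time $t\ge1$, agent $1$ observes an independent sample $\xi_t$ from the $2d$ signed unit coordinate vectors of $\mathbb R^d$. The other agents observe nothing.*
- *The vector $\xi$ has probability $1/(2d)$ if $\theta=0$, and $(1+\eta\xi^k)/(2d)$ if $\theta=k\ge1$.*
- *Only agent $n$ acts. It reports a point $a$ of a fixed finite $\sqrt{\varepsilon_0}$-net of the probability simplex. The reward is $1-\frac12|a-\mathbf 1_\theta|^2$, where $\mathbf 1_\theta$ is the point mass at $\theta$.*

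This problem is passive and unifilar, and its size is bounded by some $N_0(K)$. Let $b_t$ be the posterior given $\xi_1,\dots,\xi_t$, and let $V^\circ$ be the value of reporting $b_t$ exactly. Every policy satisfies
$$V(\delta)=V^\circ-\frac1{2H}\sum_t\gamma^t\,\mathbb E|a_t-b_t|^2. \tag{1}$$
Hence $V^*\ge V^\circ-\varepsilon_0/2$. If $G$ is aperiodic, agent $n$ can report the net point nearest to $b_{\max(t-D,0)}$. Since $|b_t-b_{t-1}|\le C\eta$, this gives $V^G\ge V^\circ-\varepsilon_0$ for large $H$.

Write $\mathbb E_0$ for expectation given $\theta=0$. Let $\Lambda_t\in\mathbb R^d$ be the vector of likelihood ratios $\Lambda^k_t=\prod_{u\le t}(1+\eta\xi^k_u)$. For $t\le2H$, independence gives
$$\mathbb E_0(\Lambda_t^k-1)^2\le C\sigma^2,\qquad \mathbb E_0(\Lambda^k_t)^4\le C. \tag{2}$$

**Lemma 2.** *If a deterministic policy has value at least $V^\circ-2\varepsilon_0$, then some $T\in[H,2H]$ satisfies*
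$$\mathbb E_0\big|\Lambda_T-\mathbb E_0[\Lambda_T\mid a_T]\big|^2\le C\varepsilon_0^{1/3}.$$

**Proof:** Since $\gamma^{2H}\ge1/16$, equation (1) gives a time $T\in[H,2H]$ with $\mathbb E_0|a_T-b_T|^2\le64K\varepsilon_0$. Put $c=\varepsilon_0^{1/6}$ and $\psi(a)=(a^k/\max(a^0,c))_{k=1}^d$. The map $\psi$ is $Cc^{-2}$-Lipschitz, so
$$\mathbb E_0|\psi(a_T)-\psi(b_T)|^2\le Cc^{-4}\varepsilon_0.$$
Also $0\le\psi(b_T)\le\Lambda_T$ coordinatewise, with equality on the right unless $1+\sum_k\Lambda_T^k>1/c$. By (2), $\mathbb E_0|\psi(b_T)-\Lambda_T|^2\le Cc^2$. The claim follows because the conditional expectation is at least as accurate as $\psi(a_T)$. ■

The next lemma gives the sharp memory bound. The law of an accurate estimate nearly solves the heat equation, and this prevents it from having small support. The use of a weak-type inequality for such a purpose comes from geometric measure theory [20, 21].

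**Lemma 3.** *Let $\sigma$ be small enough in terms of $K$, and let $H\ge\sigma^{-2}$. Suppose that $q_0$ is constant, $q_{t+1}$ is a function of $(t,q_t,\xi_{t+1})$, and each $q_t$ takes at most $Q$ values. If*
$$\mathbb E_0\big|\Lambda_T-\mathbb E_0[\Lambda_T\mid q_T]\big|^2\le\sigma^3$$
*for some $T\in[H,2H]$, then $Q\ge\frac14(\sigma\sqrt H/2)^d$.*

**Proof:** All expectations are under $\theta=0$, and $\odot$ denotes the coordinatewise product. Put
$$\bar\Lambda_t=\mathbb E_0[\Lambda_t\mid q_t],\qquad \Lambda'_{t+1}=\bar\Lambda_t\odot(\mathbf 1+\eta\xi_{t+1})=\mathbb E_0[\Lambda_{t+1}\mid q_t,\xi_{t+1}].$$
Let $e_t=\mathbb E_0|\Lambda_t-\bar\Lambda_t|^2$. By orthogonality,
$$e_{t+1}=(1+\eta^2/d)\,e_t+\mathbb E_0|\Lambda'_{t+1}-\bar\Lambda_{t+1}|^2. \tag{3}$$
For $t<H$, define
$$X_t=\frac{\bar\Lambda_t-\mathbf 1}\sigma,\qquad U_t=\frac{\bar\Lambda_t\odot\xi_{t+1}}{\sqrt H},\qquad W_t=\frac{\Lambda'_{t+1}-\bar\Lambda_{t+1}}\sigma,$$
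and define $X_H$ in the same way. Then $X_t+U_t=X_{t+1}+W_t$, with $\mathbb E_0[U_t\mid q_t]=0$ and $\mathbb E_0[W_t\mid q_{t+1}]=0$. The conditional covariance of $U_t$ is diagonal, with entries $(\bar\Lambda^k_t)^2/(dH)$. By (2), (3) and Jensen's inequality,
$$\sum_{t<H}\mathbb E_0|W_t|^2\le\sigma,\qquad \mathbb E_0|U_t|^3\le CH^{-3/2},\qquad \mathbb E_0\big|(\bar\Lambda_t^k)^2-1\big|\le C\sigma. \tag{4}$$

Put $r=1/(\sigma\sqrt H)\le1$. Rescale a fixed smooth probability density to obtain a density $\varphi$ supported in the ball of radius $r$, with $\|\nabla\varphi\|_1\le C/r$. Let $g_t(x)=\mathbb E_0\varphi(x-X_t)$. Its support has volume at most $Q(2r)^d$.

Apply Taylor's formula to both sides of
$$\mathbb E_0\varphi(x-X_t-U_t)=\mathbb E_0\varphi(x-X_{t+1}-W_t).$$
The first-order terms vanish, so $g_{t+1}-g_t=\sum_{j,k}\partial_j\partial_k(A_t^{jk}-B_t^{jk})$, where
$$A_t^{jk}(x)=\mathbb E_0\int_0^1(1-u)\,U_t^jU_t^k\,\varphi(x-X_t-uU_t)\,du,$$
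$$B_t^{jk}(x)=\mathbb E_0\int_0^1(1-u)\,W_t^jW_t^k\,\varphi(x-X_{t+1}-uW_t)\,du.$$
Translating $\varphi$ by $v$ changes it by at most $C|v|/r$ in $L^1$. Hence (4) yields
$$\sum_{t<H}\|B_t^{jk}\|_1\le\sigma,\qquad \Big\|A_t^{jk}-\frac{1_{j=k}\,g_t}{2dH}\Big\|_1\le\frac{C\,\mathbb E_0|U_t|^3}r+\frac{C\sigma}H\le\frac{C\sigma}H,$$
and, with the Cauchy–Schwarz inequality,
$$\frac1H\sum_{t<H}\|g_{t+1}-g_t\|_1\le\frac C{Hr}\sum_{t<H}\mathbb E_0(|U_t|+|W_t|)\le C\sigma.$$

Let $g(\tau,x)$, for $0\le\tau\le1$, interpolate linearly between the functions $g(t/H,\cdot)=g_t$. On the $t$-th time interval put $F^{jk}=H(A_t^{jk}-B_t^{jk})-1_{j=k}\,g/(2d)$. The estimates above say that
$$\partial_\tau g=\frac1{2d}\nabla^2g+\sum_{j,k}\partial_j\partial_kF^{jk},\qquad\|F^{jk}\|_{L^1([0,1]\times\mathbb R^d)}\le C\sigma.$$
Since $g_0=\varphi$, Duhamel's formula gives $g(\tau)=p_\tau*\varphi+\sum_{j,k}\mathcal T_{jk}F^{jk}(\tau)$.

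On the box $[\frac12,1]\times[0,1]^d$, the first term is at least a constant $c_0(d)>0$. Wherever $g$ vanishes in the box, some $|\mathcal T_{jk}F^{jk}|$ is therefore at least $c_0/d^2$. By Theorem 1, this happens on a set of measure at most $C\sigma$, which is at most $1/4$ for small $\sigma$.

Thus $g$ is positive on a part of the box of measure at least $1/4$. Each time slice of $g$ has support of volume at most $2Q(2r)^d$. Hence $Q(2r)^d\ge1/4$. ■

**Lemma 4 (cf. [13, 14]).** *Fix the seeds of an SLM policy with $m$ messages in the Weak Evidence Problem. Then $q_t=(m^1_t,\dots,m^n_t,\xi_t)$ takes at most $m^\nu(2d)^{2^n}$ values.*

**Proof:** The claim is clear for $t<2^n$. Otherwise form the layered graph with vertices $(i,u)$, for $t-2^n\le u\le t$, and an edge $(j,u-1)\to(i,u)$ whenever $j\to i$.

Suppose that $k$ vertex-disjoint paths join the first layer to the last. They occupy the same set of agents in two different layers. Between these layers, count the uses of each edge of $G$ and divide by the number of steps. The result is a circulation of total flow $k$, with flow at most $1$ through each vertex. By integrality of network flows, there is an integral circulation with the same capacities and total flow at least $k$. It is a union of disjoint cycles, so $k\le\nu$.

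By Menger's theorem, some set of at most $\nu$ vertices meets every path from the first layer to the last. Tracing dependencies backwards from the last layer shows that $q_t$ is determined by the messages at these vertices and the last $2^n$ observations. ■

**Proof of the lower bounds in Theorem 3:** Take $\sigma$ from Lemma 3. Choose $\varepsilon_0$ so that the bound in Lemma 2 is at most $\sigma^3$.

Let $G$ be aperiodic, and suppose $V_m\ge V^G-\varepsilon_0$. Fixing seeds gives a deterministic policy of value at least $V^\circ-2\varepsilon_0$, in which $a_t$ is a function of $t$ and $q_t$. Lemmas 2–4 give
$$m^\nu(2d)^{2^n}\ge\tfrac14(\sigma\sqrt H/2)^d.$$
Thus $m=\Omega(H^{d/(2\nu)})$.

Let $G$ be periodic. At time $T\in[H,2H]$, only $T'\le\lceil T/2\rceil$ samples are visible to agent $n$. The mean square error of any estimate of $\Lambda_T$ from them is at least
$$d\big[(1+\eta^2/d)^T-(1+\eta^2/d)^{T'}\big]\ge(T-T')\eta^2\ge\sigma^2/3>\sigma^3.$$
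By Lemma 2, $V^G<V^\circ-2\varepsilon_0\le V^*-\varepsilon_0$. ■

### 4.2 Messages as a Shared Tape

From now on $G$ is aperiodic. We split the team's memory into a small control state, which every agent knows, and a large tape, of which only one copy exists.

**Definition 7 (Tape Machine).** *A* tape machine *has a finite control set $Z$, a finite coin set $\mathcal X$, and $r$ cells holding digits in $\{0,\dots,\beta-1\}$. Each control state specifies a distribution on $\mathcal X$ and an instruction: read one cell, write a given digit in one cell, or do nothing.*

*The initial tape and distinct start states $z_{-D},\dots,z_0$ are fixed, and these states are not reused. At time $t\ge1$, the instruction of $z_{t-D}$ is executed and returns a digit $w_t$. A coin $c_t$ is drawn from the distribution of $z_{t-D}$. The state $z_t$ is a fixed function of $(z_{t-1},o_t,c_t,w_t)$.*

*The action $a_t^i$ is a function of $z_{t-D+1}$ and the observations after time $t-D+1$ that are visible to $i$ at time $t$.*

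**Lemma 5.** *Every tape machine can be simulated exactly by an SLM policy with*
$$m\le\nu\,|Z|\,(2|\Omega||\mathcal X|\beta)^{nD}\,\beta^{\lceil r/\nu\rceil}.$$

**Proof:** Fix disjoint cycles covering $\nu$ agents. Cut the tape into $\nu$ labeled segments of at most $\lceil r/\nu\rceil$ cells. At every step, each of these agents forwards the segment received from its predecessor on the cycle.

The *item* of agent $j$ at time $u$ consists of $o_u^j$, the coin $c_u$ if $j=1$, and the digit $w_u$ if $j$ handles the cell being read. Besides a possible segment, the message $m_t^i$ carries $z_{t-D}$ and all items from times $t-D+1,\dots,t$ that have reached $i$. The items occupy $nD$ slots, indexed by agent and age.

Every ordered pair of agents is joined by a walk of length $D$. Hence the messages that any agent hears at time $t$ contain all items of time $t-D+1$, and the agent can compute $z_{t-D+1}$. For a start state, it simply takes the next one in the list. It also has the later observations visible to it, so it can act.

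At time $t+1$, the agent computes $z_{t+1-D}$ from the same messages. It executes the instruction on its segment if applicable, and agent $1$ draws the coin. Each agent can then form its next message. Counting the possible messages gives the bound. ■

A program of $\ell$ successive instructions or coin draws thus takes $\ell D$ steps. Computation within the control state is free.

Let $d+1\le K$ be the number of states in the passive case, or of possible initial states in the unifilar case. Fix an integer $h\ge2$, and put
$$\beta=2\lceil H^{1/(2h-2)}\rceil,\qquad\lambda=\beta^{-h}.$$
Then $H\lambda^2\le\beta^{-2}\to0$. Until the end of Section 4.4, *bounded* and $O(\cdot)$ allow dependence on $G,K,N,\varepsilon,h$ only. We take $H$ large in terms of these parameters.

The tape has $d(h+1)$ cells, and is empty if $d=0$. It stores a vector $y\in(\lambda\mathbb Z)^d$ through
$$y_k+\beta/2=\sum_{j=0}^hy_{k,j}\,\beta^{-j}.$$
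We call $j$ the *position* of the digit $y_{k,j}$. Let $\bar y$ be obtained by setting the digits in positions $j\ge2$ to zero.

The next lemma splits a smooth function into terms that each read few digits. Similar expansions underlie table methods in computer arithmetic [22].

**Lemma 6.** *Let $f:\mathbb R^d\to\mathbb R$ have bounded partial derivatives of orders $1,\dots,2h$. Then*
$$f(y)=f(\bar y)+\sum_{I=1}^Jf_I(y)+O(\lambda^2),$$
*where $J$ depends only on $d$ and $h$, and the following hold.*

- *Each $f_I$ is a derivative of $f$ of positive order at $\bar y$, times a nonconstant monomial in the digits of positions at least $2$. The choice of derivative and the monomial do not depend on $f$.*
- *A monomial containing a digit of position $j$ is $O(\beta^{1-j})$.*
- *Each $f_I$ depends on at most $2d+2\sqrt{dh}$ digits.*

**Proof:** Take the Taylor polynomial of degree $2h-1$ at $\bar y$. Its error is $O(\beta^{-2h})=O(\lambda^2)$. Substitute $y_k-\bar y_k=\sum_{j\ge2}y_{k,j}\beta^{-j}$ and expand.

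Give a digit of position $j$ the weight $j-1$. A monomial of total weight $w$ is $O(\beta^{-w})$, so we may discard those with $w\ge2h$. There are only $d$ digits of each weight. A monomial with $p$ distinct digits therefore has weight at least $\sum_{i\le p}i/d\ge p^2/(2d)$. For the remaining monomials, $p\le2\sqrt{dh}$. ■

**Lemma 7.** *Each operation below can be performed with a number of instructions and coin draws that depends only on $d$ and $h$. The coin set is bounded. The control holds at most $C_d\sqrt h$ digits in addition to bounded data, and these data may select the function involved.*

*(i) Let $\Phi:\mathbb R^d\to\mathbb R^d$ have bounded derivatives of orders $1,\dots,2h$. If $\|\Phi(y)\|_\infty\le\beta/4$, the machine can replace $y$ by a random $y'$ such that*
$$|y'-\Phi(y)|=O(\lambda),\qquad|\mathbb Ey'-\Phi(y)|=O(\lambda^2).$$
*If $\Phi$ is affine, with integer linear part and constant term in $(\lambda\mathbb Z)^d$, then $y'=\Phi(y)$.*

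*(ii) Let $(\pi_e(y))_e$ be a probability distribution on a set of bounded size for each $y\in\mathbb R^d$. Suppose that all derivatives of $\pi_e$ up to order $2h$ are $O(\pi_e)$. Then the machine can sample from $\pi(y)$ with total variation error $O(\lambda^2)$.*

**Proof:** (i) Expand each coordinate of $\Phi+\beta/2$ by Lemma 6. For each term, including the constant one, read its digits and draw a bit that rounds it without bias to a neighboring multiple of $\lambda$. Store only these bits. Define $y'_k+\beta/2$ as the sum of the rounded terms for coordinate $k$. Both estimates follow. In the affine case the expansion is exact and no rounding occurs.

It remains to write $y'$ over $y$ without keeping a second copy. Express each rounded term by a sign and base-$\beta$ digits. Add the terms by columns, in the order $j=h,h-1,\dots,0$. In each column, recompute the terms one at a time from the tape and the stored bits. The signed carry is bounded, and the running sum takes $O(\beta)$ values.

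A term containing an input digit of position at least $j+2$ is $O(\beta^{-j-1})$, even after rounding. Its digits in positions up to $j$ vanish, so it can be skipped in column $j$. Hence column $j$ reads only input positions up to $j+1$. Once column $j$ is finished for all coordinates, position $j+1$ is never read again, and we overwrite it with the new digits. Position $0$ is written last. At most two columns of output wait in the control at any time.

(ii) Expand each $\pi_e$ by Lemma 6, with terms $\pi_{e,I}$. Since $\sum_e\pi_e=1$, we have $\sum_e\pi_{e,I}=0$ for each $I$. Also $\pi_{e,I}(y)=O(\pi_e(\bar y)/\beta)$. Therefore
$$e\mapsto\pi_e(\bar y)+J\,\pi_{e,I}(y)$$
is a probability distribution for each $I$. Draw $I$ uniformly, read its digits, and sample from this distribution. The resulting law is $\pi(y)+O(\lambda^2)$. ■

These operations take several steps, while an action is due at every step. We handle this by planning one block ahead. Let $\ell=\ell(d,h)$ bound the length of a program that draws a coin, performs (i), reads $\bar y$ and performs (ii). Put $L=(\ell+1)D$. *Block $j$* consists of the times $jL,\dots,(j+1)L-1$. We write $\omega_j=(o_{(j-1)L+1},\dots,o_{jL})$, with a dummy $\omega_0$.

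A *plan* $\rho_j$ specifies each agent's action at each time in block $j+1$, as a function of the observations after time $jL$ that are visible to it. The number of plans is bounded. Every policy in Definition 5 amounts to a fixed first plan $\rho_{-1}$ and a choice of each later $\rho_j$ as a function of $\omega_1,\dots,\omega_j$.

The machine starts a program at time $jL$ and has chosen $\rho_j$ by time $(j+1)L-D$, which is early enough for block $j+1$. The time modulo $L$, the recent observations and the recent plans are bounded data. By Lemma 5, any machine of this form needs only
$$m=O\big(\beta^{\,d(h+1)/\nu+C_d\sqrt h+nD+1}\big) \tag{5}$$
messages. As a power of $H$, the exponent in (5) tends to $d/(2\nu)$ as $h\to\infty$. It now suffices to construct, for each fixed $h$ and all large $H$, such a machine with value at least $V^G-\varepsilon$.

### 4.3 Passive Problems

**Proof of the upper bound in Theorem 3 for passive problems:** Modify the problem so that, with probability $H^{-2}$ at each step, the next state and observation are uniform. This changes the value of every policy by at most $1/H$. We may thus assume that every entry of every $P_o$ is at least $H^{-3}$.

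Let $S=\{0,\dots,d\}$, and let $M_j$ be the product of the matrices for $\omega_j$. For the row vector $u=(1,e^{y_1},\dots,e^{y_d})$, put
$$\Phi_j(y)_k=\ln\frac{(uM_j)_k}{(uM_j)_0}.$$
For $j=1$ use $u=b_0$ instead. The derivatives of the logarithm of a positive combination of $1,e^{y_1},\dots,e^{y_d}$ are joint cumulants of indicator variables, so they are bounded. Also $\|\Phi_j\|_\infty\le3L\ln H\le\beta/4$.

The machine applies Lemma 7(i) and obtains $y^{(j)}=\Phi_j(y^{(j-1)})+\zeta_j$. We regard $\zeta_j$ as a function on $S$, with $\zeta_j(0)=0$. Let $\hat b_j$ be the distribution with log-ratios $y^{(j)}$. Let $b_{jL}$ be the true posterior at time $jL$, and put
$$\Pi_j=\exp\sum_{i=1}^j\zeta_i(s_{iL}).$$
The coins depend on the hidden states only through the observations. Expanding the matrix products therefore shows that $\hat b_j(s)$ is proportional to
$$\mathbb E\big[1\{s_{jL}=s\}\,\Pi_j\mid\omega_1,\dots,\omega_j,\zeta_1,\dots,\zeta_j\big].$$
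Without the factor $\Pi_j$, this expression equals $b_{jL}(s)$. Hence $\mathbb E\|\hat b_j-b_{jL}\|_1\le2\,\mathbb E|\Pi_j-1|$.

Condition on all states and observations. Each $\zeta_i(s_{iL})$ is $O(\lambda)$, and its mean given the earlier coins is $O(\lambda^2)$. For $j\lambda^2\le1$, both $\mathbb E\Pi_j$ and $\mathbb E\Pi_j^2$ are thus $1+O(j\lambda^2)$. It follows that
$$\mathbb E\|\hat b_j-b_{jL}\|_1=O(\lambda\sqrt j),$$
and this bound is trivial for larger $j$.

Because the problem is passive, the conditional expected reward of a plan $\rho_j$ is a linear function of $b_{jL}$, independent of the other plans. The value $V^G$ is obtained by maximizing these functions separately. The machine uses optimal $\rho_{-1}$ and $\rho_0$. Afterwards it chooses the best plan for the belief represented by $\bar y^{(j)}$, which is within $O(1/\beta)$ of $\hat b_j$. The total normalized loss is $O(\lambda\sqrt H+1/\beta)=o(1)$. ■

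### 4.4 Unifilar Problems

When actions affect the future, tracking the belief is not enough. The optimal action may depend irregularly on all its digits, and no agent can read them together. We show that some nearly optimal randomized policy is smooth enough for Lemma 7(ii).

The construction combines two known devices. One is the recovery of a stationary policy from an occupation measure [23]. The other is the smoothing of a flow by convolution followed by division, as in [24, §8.1].

**Proof of the upper bound in Theorem 3 for unifilar problems:**

*Step 1: a fixed hidden parameter.* Let $\theta=s_0$, with range $\Theta=\{0,\dots,d\}$. Extend the successor function arbitrarily to observations of probability zero. Let $f_j(\theta)$ be the state at time $jL$ computed from $\theta$ and the history. Put $x_j=(f_j,\rho_{j-1},\omega_j)$, where $\rho_{-1}$ is the first plan of a policy attaining $V^G$. The variable $x_j$ ranges over a set of bounded size.

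Given $\theta$ and the past, the expected reward in block $j$ depends only on $(\theta,x_j)$. So does the law $p_\theta(\cdot\mid x_j)$ of $\omega_{j+1}$. Moreover, $x_{j+1}$ is a function of $(x_j,\rho_j,\omega_{j+1})$. We work with this block process, whose discount factor is $\Gamma=\gamma^L$.

Mix each $p_\theta(\cdot\mid x)$ with the uniform law, giving the latter weight $H^{-2}$. Values change by $O(1/H)$, and we may assume $p_\theta(\omega\mid x)\ge H^{-3}$.

*Step 2: randomized scores.* Fix $\alpha\in(0,1/4]$, to be chosen in terms of $\varepsilon$. Let $\kappa(u)$ be proportional to $1/\cosh(u/\alpha)$, normalized to sum to $1$ over $\lambda\mathbb Z$. As a function on $\mathbb R$, it satisfies
$$|\kappa^{(k)}|\le C_k\alpha^{-k}\kappa. \tag{6}$$

The controller starts with a score vector $\zeta\in(\lambda\mathbb Z)^\Theta$ whose coordinates are independent with law $\kappa$. On seeing $\omega$ from $x$, it adds a vector $\Delta$ to the scores. Each $\Delta_k$ is obtained by rounding $\ln p_k(\omega\mid x)$ independently to a neighboring multiple of $\lambda$, with probabilities chosen so that
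$$\mathbb Ee^{\Delta_k}=p_k(\omega\mid x).$$
Let $q(\Delta\mid x,\omega)$ be the law of $\Delta$. Write $l_j$ for the sum of the first $j$ increments, so that the scores are $\zeta+l_j$. Call this process $\mathbb P$.

For the analysis, define a second process $\tilde{\mathbb P}$ in which the same random choices carry a little information about $\theta$. Given $\theta$, the coordinate $\zeta_\theta$ has law proportional to $\kappa(u)e^u$, and the other coordinates are unchanged. The pair $(\omega,\Delta)$ has probability $q(\Delta\mid x,\omega)e^{\Delta_\theta}$. The marginal law of $\omega$ is still $p_\theta(\cdot\mid x)$. Multiplying these probabilities shows that, for any controller,
$$\tilde{\mathbb P}(\theta\mid\text{all data and decisions through step }j)\ \propto\ b_0(\theta)\,e^{\zeta_\theta+l_j(\theta)}. \tag{7}$$

The density of $\tilde{\mathbb P}$ with respect to $\mathbb P$ is a product of factors with conditional mean $1$. The first factor has variance at most $C\alpha^2$, and each later one lies in $[e^{-\lambda},e^\lambda]$. Through step $j$, the total variation distance is therefore at most $C(\alpha+\lambda\sqrt j)$, with $C$ absolute. Normalized values under the two laws differ by at most $C\alpha+o(1)$. Choose $\alpha$ so that $C\alpha\le\varepsilon/2$.

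*Step 3: a reference controller.* To keep the relevant scores in range, a controller maintains a nonempty set $B_j\subseteq\Theta$, with $B_0=\Theta$. Its decision at step $j$ is $e_j=(\rho_j,B_{j+1})$, where $B_{j+1}\subseteq B_j$. We count rewards only while $\theta\in B_j$, which can only lower the value.

The reference controller chooses the plans of the policy attaining $V^G$, and sets
$$B_{j+1}=\Big\{k\in B_j:\ l_j(k)\ge\max_{B_j}l_j-\ln H\Big\}.$$
It never uses $\zeta$. Under $\tilde{\mathbb P}$ given $\theta$, each $e^{l_j(k)-l_j(\theta)}$ is a nonnegative martingale starting at $1$. By the maximal inequality, $\theta$ is ever discarded with probability at most $d/H$. The counted value under $\tilde{\mathbb P}$ is thus at least $V^G-o(1)$. Also, since $p_k\ge H^{-3}$, the coordinates of $l_j$ in $B_j$ always differ by at most $5\ln H$.

*Step 4: an equivalent stationary controller.* Let $Y_j$ list the scores of the members of $B_j$ relative to the score of its least member. Put $v_j=(x_j,B_j,Y_j)$. For the reference controller, define
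$$\mu(\theta,v,e)=\sum_{j\ge0}\Gamma^j\,\tilde{\mathbb P}(s_0=\theta,\ v_j=v,\ e_j=e),$$
where $v=(x,B,Y)$ and $\theta\in B$. By (7), the ratios of these numbers for different $\theta\in B$ depend on $v$ but not on $e$. Therefore
$$\pi(e\mid v)=\frac{\mu(\theta,v,e)}{\sum_{e'}\mu(\theta,v,e')}$$
does not depend on $\theta\in B$, and defines a legitimate controller. Where the denominator vanishes, use a fixed decision.

Under $\tilde{\mathbb P}$, the pair $(\theta,v_j)$ is a controlled Markov chain, killed when $\theta$ is discarded. Let $\mu_0$ be its initial law and $P_\pi$ its substochastic kernel under $\pi$. The marginal $\bar\mu=\sum_e\mu(\cdot,\cdot,e)$ satisfies
$$\bar\mu=\mu_0+\Gamma\bar\mu P_\pi.$$
This equation has a unique summable solution, namely the occupation measure of $\pi$. Hence $\pi$ has the same occupation measure and counted value as the reference controller.

*Step 5: smoothness.* Fix $x,B,e$, and take $\theta=\min B$. Given $\theta$, the vector $\zeta$ is independent of $(l_j,x_j,B_j,e_j)$ under the reference controller. Consequently $Y\mapsto\mu(\theta,(x,B,Y),e)$ is a nonnegative summable combination of translates of
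$$Y\mapsto\sum_{u\in\lambda\mathbb Z}\kappa(u)e^u\prod_{k\in B\setminus\{\theta\}}\kappa(Y_k+u).$$
This formula extends it to a function $F_e$ of real $Y$, which is either identically zero or everywhere positive. By (6), its derivatives up to order $2h$ are $O(F_e)$.

By the quotient rule, the derivatives of $\pi_e=F_e/\sum_{e'}F_{e'}$ are $O(\pi_e)$. If all $F_e$ vanish, then $\pi$ is constant in $Y$. In both cases Lemma 7(ii) applies.

*Step 6: implementation.* Let $\tau$ be the first step at which $\theta\in B_j$ and $\|Y_j\|_\infty>\beta/4$. Under $\pi$, the expectation of $\Gamma^\tau$ is at most the occupation measure of such states. By Steps 3 and 4,
$$\tilde{\mathbb E}\,\Gamma^\tau\le H\,\tilde{\mathbb P}\big(2\|\zeta\|_\infty>\beta/4-5\ln H\big)=o(1),$$
because $\zeta$ has exponential tails and $\beta$ is a positive power of $H$. We may therefore also stop counting rewards at $\tau$. By Step 2, the remaining value under $\mathbb P$ is at least $V^G-\varepsilon/2-o(1)$.

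Under $\mathbb P$, the vector $\zeta$ is independent of $\theta$, so we can fix it at a value that is at least as good as the average. The machine keeps $(x_j,B_j)$ in its control and $Y_j$ on its tape, padded with zeros. The increment $\Delta$ is specified by bounded data and $d+1$ random bits. The update of $Y_j$, including a change of the least member of $B_j$, is an affine map that Lemma 7(i) performs exactly.

Lemma 7(ii) samples each decision with error $O(\lambda^2)$, at a total cost of $O(H\lambda^2)=o(1)$. The value is thus at least $V^G-\varepsilon$ for large $H$. Together with (5), this completes the proof of Theorem 3. ■

### 4.5 Unrestricted Problems

For arbitrary problems, we let every agent decode the whole memory. The construction replaces continuation values by mixtures of controller nodes, as in [9].

**Theorem 4.** *Let $G$ be the complete network with $n\ge3$, and let $0<\varepsilon<1$. Every problem with $K\ge2$ states satisfies $V_m\ge V^*-\varepsilon$ for some*
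$$m\le C(K,|\Omega|,n)\,(H/\varepsilon)^{\frac{K-1}{2(n-1)}}.$$

**Proof:** Let $\mathcal V\subseteq[0,1]^K$ be the compact set of value vectors of deterministic centralized policies, indexed by the initial state. Apply Theorem 2 to its convex hull with $\lambda=\varepsilon/(4H)$. Move each vertex to the nearest point of the hull, and write that point as a mixture of $K+1$ members of $\mathcal V$. This gives a set $\mathcal N\subseteq\mathcal V$ of size $O(\lambda^{-(K-1)/2})$ whose convex hull is within $2\lambda$ of every point of $\mathcal V$.

Each $v\in\mathcal N$ can be written as
$$v=R(\cdot,a)/H+\gamma\sum_oP_{a,o}v_o,\qquad v_o\in\mathcal V.$$
Define a controller that plays $a$ at node $v$. On seeing $o$, it draws a branch $k\in\{0,\dots,K\}$ leading to a new node. By Carathéodory's theorem, we can arrange that the mean of the new node is within $2\lambda$ of $v_o$.

The largest difference $E$ between a node and its true value vector, in the maximum norm, satisfies $E\le\gamma(2\lambda+E)$. Hence $E\le2\lambda H$. The best initial node $v_0$ loses at most $2\lambda(H+1)\le\varepsilon$.

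We run this controller on a machine with $D=2$ and no tape. The coin $c_t$ is a table. For each possible value of $(o_{t-1},k_{t-1},o_t,k_t,o_{t+1})$, it holds an independent sample of the next branch $k_{t+1}$. The law of this table depends only on $v_{t-2}$, since $v_{t-2}$ and the index determine $v_t$. For $t\le1$, omit nonpositive times from the index and start from $v_0$. Fix $c_0$ at a value at least as good as the average.

Take $z_t=(v_t,o_{t-1},k_{t-1},o_t,k_t,c_t)$. The table $c_t$ influences nothing before its one relevant entry is used, so the branches have the correct law. The action $a_t$ is a function of $z_{t-1}$ and $o_t$, as Definition 7 requires.

Finally, we modify Lemma 5. Write the control state as $n-1$ digits modulo $\lceil|Z|^{1/(n-1)}\rceil$, and append their sum. Agent $i$ sends only the $i$-th of these $n$ symbols. The $n-1$ symbols that any agent hears determine the state, which gives the bound. ■

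## 5 Discussion

Theorem 3 separates two roles of the network. The period decides whether all past evidence can reach every agent. The cycle cover number $\nu$ decides how much of that evidence the team can keep.

For example, consider two undirected networks with $n$ links, where $n\ge5$ is odd. On a ring, each agent hears two messages, and the exponent is $(K-1)/(2n)$. On a triangle with $n-3$ leaves attached to one corner, that corner hears every other agent, but $\nu=4$ and the exponent is $(K-1)/8$. Adding agents helps in the first network and does not change the exponent in the second. Every bipartite network, including every tree, is periodic and falls under Theorem 3(b).

The failure for two agents has a simple cause. Their messages form two alternating sequences that never meet, and each sequence misses half of the past samples. This cannot matter in the deterministic model of [1], where the initial state is known and there is no random evidence to collect. Letting one of the two agents hear its own message makes all observations visible. Theorem 3(a) then gives the exponent $(K-1)/4$.

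The results have several limits. The upper bounds use private randomization, whereas the formal policies of [1] are deterministic; the lower bounds apply to both. The constants hidden in (5) are large, so Theorem 3 describes growth in $H$ and does not give practical sizes for short horizons. The lower bound requires a small loss. As in the theoretical part of [1], we study the existence of good policies and make no claim that a learning algorithm finds them.

## 6 Conclusions and Future Work

For passive and unifilar problems of bounded size, we determined the horizon exponent of the message set needed by randomized SLM agents at small fixed loss. It equals $(K-1)/(2\nu)$ on every strongly connected aperiodic network. On periodic networks, no message set guarantees a value near the centralized optimum.

For unrestricted $K$-state problems on the complete network with $n\ge3$, the worst-case exponent lies between $(K-1)/(2n)$ and $(K-1)/(2n-2)$. Closing this gap remains open. One route is to extend the smooth policies of Section 4.4 to problems in which hidden random transitions and control occur together. The sizes needed by deterministic policies, and the removal of the $o(1)$ term, are also open.
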